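\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Global convergence of stochastic min-max algorithms\\ without differential equilibrium:\\ a sharp learning rate ratio for orthogonal Wasserstein GANs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We analyze stochastic $\tau$-GDA and Asymptotic $\tau$-SGA with constant step sizes for Wasserstein GANs whose discriminator lies on a Riemannian manifold and has a last layer of unit norm. An exact fit of the data is never a differential Stackelberg equilibrium of such a game. We prove that the algorithms find it nevertheless, because minibatch noise and the retraction on the sphere together damp the rotational dynamics. The batch size $b$ and the number of features are taken large and comparable. For a mixture generator and a smooth trainable discriminator which identifies it, $\tau$-GDA converges from every initial point at a linear rate, up to an error which vanishes as $b$ grows, if the step size is small and the learning rate ratio exceeds
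\[
\tau_c=2b\,\|J\|^2/\tr\Sigma .
\]
Here $J$ is the Jacobian of the feature means and $\Sigma$ is the single-sample covariance of the gradient of the last layer. No concavity or regularization is needed. The threshold is exact: with fixed features and a constant noise level, convergence fails at every step size if $\tau\le\tau_c$. Gradient adjustment lowers the threshold by an explicit factor. For a general smooth generator the same condition gives local convergence, and with fixed features a finite ratio gives global convergence to stationarity for arbitrary data.
\end{abstract}

\section{Introduction}

An orthogonal Wasserstein GAN controls the Lipschitz constant of its discriminator by keeping the weights on Stiefel manifolds. Its training is a Riemannian min-max problem,
\[
\min_{x\in\mathcal M_1}\max_{y\in\mathcal M_2}f(x,y),
\]
and the basic method for it is simultaneous gradient-descent-ascent with a learning rate ratio $\tau$ ($\tau$-GDA). Table \ref{tbl} lists related convergence results. Global results usually ask that $f$ be geodesically concave in $y$, which on a compact manifold forces $f$ to be independent of $y$. Local results ask for a differential Stackelberg equilibrium (DSE) \citep{jin,fiez,li}. \citet{zhang} extended the local theory to manifolds, for deterministic $\tau$-GDA and for a version $\tau$-SGA of symplectic gradient adjustment \citep{balduzzi}. The experiments of that article show that \emph{stochastic} training of orthogonal Wasserstein GANs oscillates for small $\tau$, is stable for large $\tau$, and is stabilized at a smaller $\tau$ by gradient adjustment. It leaves the stochastic algorithms unanalyzed and proposes the DSE as a possible explanation.

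The DSE cannot be the explanation when training succeeds completely. If $x^*$ reproduces the data, then $f(x^*,\cdot)=0$ and the Hessian in $y$ vanishes. The known conditions on $\tau$ have the smallest eigenvalue of this Hessian, or a Polyak--\L{}ojasiewicz constant \citep{ha}, in the denominator, so they become empty. Deterministic training of an unregularized Wasserstein GAN can indeed fail near an exact fit \citep{nagarajan,mescheder}. In this article we determine when stochastic training succeeds there.

The mechanism is as follows. The last layer $v$ of the discriminator is a unit vector in high dimension. Its gradient noise is small in each direction but has a total length $\sigma$ of order one. The retraction removes this extra length by shrinking all of $v$, so it acts as a weight decay on the directions which the generator sees. The decay is of second order in the step size, as is the energy injected by a simultaneous update \citep{rosca}. Which of the two prevails therefore depends on $\tau$, however small the step size is.

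That noise can stabilize a normalized discriminator was found by \citet{whl}, in a single-layer GAN for a spiked covariance model. \citet{bond} extend their analysis to structured and mismatched covariances, and \citet{bgj} give a general theory of such noise-induced drifts. The first two works are the closest to ours. They derive a limiting ODE on bounded time intervals and study the local stability of its fixed points. Our main result is global, holds for the discrete stochastic algorithm uniformly in time, and prescribes no architecture for the inner layers of the discriminator.

Section \ref{sec:game} defines the game. Section \ref{sec:algos} states the convergence results, and Section \ref{sec:gan} applies them to minibatch training. Our main contributions are:

$\bullet$ We prove global linear convergence above an explicit ratio $\tau_c$, for mixture generators and trainable nonconcave discriminators. These games have no DSE at all. For a general smooth generator, the same ratio gives local convergence (Theorem \ref{thm:main}).

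$\bullet$ We prove that $\tau_c$ cannot be lowered, for $\tau$-GDA and for a range of gradient adjustments which divide it by up to four (Theorem \ref{thm:converse}).

$\bullet$ For fixed features, any smooth generator and any data, we prove convergence to stationarity at a finite ratio. We also compute the limiting angle between the last layer and its best response (Theorem \ref{thm:general}).

\begin{table}[h]
\caption{Related convergence results.}
\label{tbl}
\centering\small
\begin{tabular}{p{4.4cm}p{5.1cm}p{5.3cm}}
\toprule
Reference & Class of problem & Guarantee\\
\midrule
\citet{sion,whj} & Geodesically concave in $y$ & Global\\
\citet{fiez,li,zhang} & Near a DSE & Local, above a finite $\tau$\\
\citet{whl,bond} & Single-layer GAN, spiked covariance & ODE limit on bounded time intervals, local stability of the ODE\\
\midrule
This work & Mixture generator, trainable discriminator with unit last layer & Global, uniform in time, above a sharp $\tau_c$\\
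\bottomrule
\end{tabular}
\end{table}

\section{Wasserstein games without differential equilibrium}
\label{sec:game}

The discriminator is $D_y(\phi)=\langle v,\psi_w(\phi)\rangle$, with $y=(w,v)\in\W\times S^{k-1}$. The features $\psi_w(\phi)\in\R^k$ depend on inner weights $w$, which lie on a Riemannian manifold $\W$ with a retraction $\mathcal R$. We say that the features are \emph{fixed} if $\W$ is a point. Let $\phi_x$ be a sample of the generator. The game is
\[
f(x,y)=\langle v,\delta(x,w)\rangle,\qquad \delta(x,w)=\E\psi_w(\phi_{data})-\E\psi_w(\phi_x),
\]
and we take $\delta\in C^2$. We call $x^*$ an \emph{exact fit} if $\delta(x^*,\cdot)=0$. We then write
\[
z=x-x^*,\qquad J(w)=D_x\delta(x^*,w),\qquad h=\sup_w\|J(w)\|^2 .
\]
All norms of linear and multilinear maps are operator norms.

\begin{assumption}\label{as:game}
There are an exact fit $x^*$ and constants $L\ge1$, $\alpha\in[0,L]$ such that:

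(i) $x$ ranges over a compact convex set $\X\subset\R^{d_1}$ with $B(x^*,1/L)\subset\X\subset B(x^*,L)$.

(ii) $\|J(w)\|\le L$, $\|DJ(w)\|\le L$, and $\|J(\mathcal R_w(a))-J(w)-DJ(w)[a]\|\le L|a|^2$ for all $a\in T_w\W$.

(iii) The smallest singular value of $J(w)$ on $\R^{d_1}$ is at least $1/L$ for all $w$.

(iv) The remainder $r=\delta-J(w)z$ satisfies $|r|+\|D_wr\|\le\alpha|z|^2$ and $\|D_xr\|+\|D_xD_wr\|\le\alpha|z|$.
\end{assumption}

Conditions (ii) and (iv) hold, for some $L$ and $\alpha$, whenever $\delta$ is smooth and $\W$ is compact. Condition (iii) says that the features identify the generator. The constant $\alpha$ measures the nonlinearity of the generator. It is zero for a mixture $p_x=p_0+\sum_ix_i(p_i-p_0)$ of arbitrary distributions, whatever the discriminator. It is also zero in Example 1 of \citet{zhang} when the target lies in the range of the generator, a case which is excluded there.

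Recall that a DSE is a critical point of $f$ at which, in particular, $\mathrm{Hess}_yf$ is negative definite.

\begin{proposition}
If $x^*$ is an exact fit, then no point $(x^*,y)$ is a DSE. Under Assumption \ref{as:game} with $\alpha=0$, the game has no DSE.
\end{proposition}

\begin{proof}
The first claim holds since $f(x^*,\cdot)=0$. Let $\alpha=0$. At a critical point, $f=\langle\nabla_xf,z\rangle=0$ and $0=\grad_vf=\delta-fv$. Hence $\delta=0$, and $x=x^*$ by (iii).
\end{proof}

\section{Stochastic simultaneous min-max algorithms}
\label{sec:algos}

\subsection{Update rule and gradient noise}

Let $\gamma$ and $\eta=\tau\gamma$ be the learning rates of $x$ and $y$, and let $P_v=I-vv^\intercal$. One iteration is
\begin{equation}\label{eq:algo}
\begin{aligned}
x^+&=\mathrm{Proj}_\X\Big(x-\gamma\Big[\nabla_x\big(f+\tfrac\theta2|\grad_yf|^2\big)+\zeta\Big]\Big),\\
w^+&=\mathcal R_w\big(\eta[\grad_wf+\omega]\big),\qquad
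v^+=\frac{v+\eta P_v(\delta+\xi)}{|v+\eta P_v(\delta+\xi)|},
\end{aligned}
\end{equation}
where $\zeta,\omega,\xi$ are the gradient noises. They may be correlated. For $\theta=0$ this is stochastic $\tau$-GDA. For $\theta>0$ it is the stochastic form of the Asymptotic $\tau$-SGA of \citet{zhang}. We have only added the projection, which keeps mixture weights in the simplex, for instance. We write $\theta=\vartheta\eta$ with $\vartheta\ge0$, and we denote by $\E_t$ the expectation given the past at iteration $t$.

\begin{assumption}\label{as:noise}
There are $\sigma>0$, $\eps\in(0,1]$ and an orthogonal projection $\Pi$ of $\R^k$ such that:

(i) $\|(I-\Pi)D_x\delta\|+\|(I-\Pi)D_xD_w\delta\|\le\sqrt\eps$ on $\X\times\W$.

(ii) The noises have zero conditional mean and $\E_t|\omega|^2\le L$. For some $\sigma_t\in[\sigma,L]$ determined by the past,
\[
e:=|\zeta|+|\Pi\xi|+|\langle v,\xi\rangle|+\big||\xi|-\sigma_t\big|\qquad\text{satisfies}\qquad\E_te^4\le\eps^2 .
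\]
\end{assumption}

Thus the signal lies near a subspace which receives little noise, while the total length of $\xi$ concentrates at a value of at least $\sigma$. Section \ref{sec:gan} shows that ordinary minibatches have this property when the batch size $b$ is comparable to $k$, with $\sigma_t^2=\tr\Sigma/b$ and $\eps\to0$ as $b\to\infty$.

The threshold can be guessed from one mode. Fix the features, and let $\mathbf e$ be a top left singular vector of $J$. Near zero, the pair $(\langle\mathbf e,\delta\rangle,\langle\mathbf e,v\rangle)$ is multiplied at each step by approximately
\begin{equation}\label{eq:M}
M=\begin{pmatrix}1-\gamma\theta h&-\gamma h\\ \eta/N_0&1/N_0\end{pmatrix},\qquad N_0=\sqrt{1+\eta^2\sigma^2},\qquad
\det M=\frac{1+\eta^2(1-\vartheta)h/\tau}{N_0}.
\end{equation}
As $\eta\to0$, the condition $\det M<1$ becomes $\tau>2(1-\vartheta)h/\sigma^2$.

\subsection{Global convergence above the critical ratio}

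Define
\[
\tau_c=\frac{2\Lambda(\vartheta)h}{\sigma^2},\qquad
\Lambda(\vartheta)=\max_{\ell\ge0}\Big(1-\vartheta+\frac\ell2\Big)\exp(-2\ell)=
\begin{cases}1-\vartheta,&\vartheta\le3/4,\\ \frac14\exp(3-4\vartheta),&\vartheta\ge3/4.\end{cases}
\]
For $\vartheta\le3/4$ this is the value suggested by \eqref{eq:M}. The next theorem shows that neither large oscillations nor the training of the features raise it. We measure the error by $q_t=|x_t-x^*|^2+|\Pi v_t|^2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:game} and \ref{as:noise} hold, and let $\tau_0>\tau_c$. There are $\eta_0,c>0$, depending only on $(L,\sigma,h,\vartheta,\tau_0)$, with the following property. For all $\eta\in(0,\eta_0]$ and $\tau\ge\tau_0$ there are $K,\varrho>0$, depending in addition only on $(\eta,\tau)$, such that:

(a) If $\alpha=0$, or more generally if $\alpha^2\le\varrho/(L^2+1)$, then from every initial point
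\[
\E q_t\le K(1-c\eta^2/\tau)^t+K\eps\qquad\text{for all }t\ge0 .
\]

(b) For any $\alpha\le L$, let $T=\inf\{t:\alpha^2q_t>\varrho\}$. Then for all $t\ge0$,
\[
\E[q_t1_{t\le T}]\le K(1-c\eta^2/\tau)^tq_0+K\eps,\qquad\mathbb P(T\le t)\le K(q_0+t\eps).
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. No constant depends on $\eps$ or on the dimensions. In (b), a uniformly random $v_0$ has $\E|\Pi v_0|^2=\operatorname{rank}\Pi/k$, so for a wide last layer only the generator has to start near the solution. Since $\Lambda(\vartheta)\to0$ as $\vartheta\to\infty$, a large enough adjustment makes any prescribed ratio admissible.

The proof starts from the energy
\[
\tfrac\tau2|x-x^*|^2-\tfrac12\log(1-|\Pi v|^2).
\]
When $\alpha=0$, its two terms change by $-\eta f$ and $+\eta f$ to first order, however the features move. Convergence is therefore decided at order $\eta^2$. We obtain a definite sign at that order by adding a cross term, as in hypocoercivity \citep{villani}. The cross term carries a logarithmic weight, which keeps the estimate sharp at large amplitude.

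\subsection{Failure below the critical ratio}

\begin{theorem}\label{thm:converse}
Let Assumptions \ref{as:game} and \ref{as:noise} hold with fixed features, $\alpha=0$, $\sigma_t\equiv\sigma$, and $\Pi$ the projection on the range of $J$. Suppose that $\E_t\langle\mathbf e,\xi\rangle^2\ge c_0\eps$ for some $c_0>0$. Let
\[
0<\tau\le2(1-\vartheta)h/\sigma^2,
\]
and let $\eta>0$ be any step size with $\gamma\theta h\le2$. There are $r_0,\eps_0,K>0$, depending only on $(L,\sigma,h,\vartheta,\eta,\tau,c_0)$, such that for $\eps\le\eps_0$ and from every initial point,
\[
\limsup_{t\to\infty}|x_t-x^*|\ge r_0\quad\text{a.s.},\qquad
\liminf_{t\to\infty}\frac1t\sum_{j<t}\E|x_j-x^*|^2\ge\frac1{K\log(1/\eps)} .
\]
\end{theorem}

The proof is in Appendix \ref{app:converse}. The condition $\gamma\theta h\le2$ is void for $\tau$-GDA. For every game of this class and every $\vartheta\le3/4$, the two theorems give a dichotomy. Above $\tau_c$, a small step size yields a mean squared error $O(\eps)$. At or below $\tau_c$, the generator keeps returning to a distance from $x^*$ which does not shrink with $\eps$.

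Full-batch training corresponds to $\tau_c=\infty$. Appendix \ref{app:converse} also shows that in these games noiseless $\tau$-GDA does not converge to $x^*$, for any $\tau$ and $\eta$, unless it lands exactly on $x^*$ after finitely many steps.

\subsection{General generators and data}

We now drop Assumptions \ref{as:game} and \ref{as:noise} and take the features fixed. Let $\mathcal M_1$ be a complete Riemannian manifold, for example $\R^{d_1}$. The generator follows $x^+=\exp_x(-\gamma[\grad_xf+\zeta])$, and $v$ follows \eqref{eq:algo}. Let $U=\frac12|\delta|^2=\frac12(\max_vf)^2$.

\begin{theorem}\label{thm:general}
Assume that $|\delta|$, $\|D\delta\|$ and $\|\nabla D\delta\|$ are at most $L$. Let $\sigma:\mathcal M_1\to[1/L,L]$ be $L$-Lipschitz, and assume that
\[
e:=|\zeta|+|\langle\delta,\xi\rangle|+|D\delta^\intercal\xi|+|\langle v,\xi\rangle|+\big||\xi|-\sigma(x)\big|\qquad\text{satisfies}\qquad\E_te^2\le\eps .
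\]
For each $\eta\le\eta_0(L)$ there are $\tau_1,K$, depending only on $(L,\eta)$, such that for $\tau\ge\tau_1$ and every initial point
\[
\frac1t\sum_{j<t}\E\Big[|\grad U(x_j)|^2+\big(f(x_j,v_j)-m_*(x_j)|\delta(x_j)|\big)^2\Big]\le K\Big(\frac\tau t+\eps\Big).
\]
Here $m_*(x)$ is the unique solution $m\in[0,1)$ of
\begin{equation}\label{eq:angle}
|\delta|=H(m):=\frac{\eta m\,\big(|\delta|^2+\sigma^2/(1-m^2)\big)}{1+\sqrt{1+\eta^2\big(|\delta|^2(1-m^2)+\sigma^2\big)}} .
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:general}. Once the contraction of the last layer is established, it follows the two-timescale argument of \citet{lin}. We do not claim that $\tau_1$ is sharp.

\section{Application to Wasserstein GAN}
\label{sec:gan}

\subsection{Minibatch training}

With a batch of size $b$, we have $\xi=b^{-1}\sum_{i\le b}\xi_i$. Given the past, the $\xi_i$ are independent copies of $\psi_w(\phi_{data})-\psi_w(\phi_x)-\delta$. Let $\Sigma=\Sigma(x,w)$ be their covariance.

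\begin{proposition}\label{prop:batch}
Suppose that at every state $|\xi_i|^2\le Lb$, $\tr\Sigma\ge\sigma^2b$, $\E_t|\zeta|^4\le L/b^2$, and $\E_t\langle a,\xi_i\rangle^4\le L$ for all unit vectors $a$. Then, with $\sigma_t^2=\tr\Sigma/b$, the variable $e$ of Assumption \ref{as:noise} satisfies
\[
(\E_te^4)^{1/2}\le C(L,\sigma)\,(1+\operatorname{rank}\Pi)/b .
\]
\end{proposition}

The proof is in Appendix \ref{app:batch}. The hypotheses describe $k\asymp b$ bounded and weakly dependent features with variances of order one.

It remains to choose $\Pi$. If the values of $\delta$ span a space of bounded dimension, we project on it and get $\eps=O(1/b)$. This covers a mixture of a fixed number of components with fixed features. More generally, let $\X\times\W$ be a fixed compact parameter set of dimension $d$, and let $\delta$ be bounded in $C^{j+2}$ uniformly in $k$. Project on the span of the derivatives of $\delta$ of order at most $j+1$ at the points of an $s$-net. The rank is $O(s^{-d})$, and by Taylor's formula the left side of Assumption \ref{as:noise}(i) is $O(s^j)$. The choice $s=b^{-1/(2j+d)}$ gives $\eps=O(b^{-2j/(2j+d)})$. In both cases
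\[
\tau_c=2\Lambda(\vartheta)\,b\;\frac{\sup_w\|J(w)\|^2}{\inf_{x,w}\tr\Sigma(x,w)} .
\]
A larger batch therefore requires a larger ratio.

For a concrete case, take $\psi(\phi)=\phi$ and $\phi_x=Ax+Z$, where $A$ has orthonormal columns and $Z$ is uniform on $[-1,1]^k$. Let the data have the law of $\phi_{x^*}$. Then $\Sigma=\frac23I$, and Theorems \ref{thm:main} and \ref{thm:converse} both apply as $b,k\to\infty$ with $d_1$ and $b/k$ fixed. The critical ratio of $\tau$-GDA is exactly $3b/k$.

\subsection{Comparison with published experiments}

On MNIST, \citet{zhang} uses $\eta=0.1$ and $\theta=0.075$, so that $\Lambda(\vartheta)=1/4$. There, $\tau$-GDA is stable at $\tau=20$ and unstable at $\tau=5$ and $10$, whereas $\tau$-SGA is stable at $\tau=5$. The reported values of the ``angle'' $f/|\delta|$ on the full dataset lie between $0.3$ and $0.7$. At a critical point with $\delta\ne0$ this quantity equals $\pm1$. Equation \eqref{eq:angle} predicts an intermediate value instead:
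\[
\frac{m_*}{1-m_*^2}=\frac{2|\delta|}{\eta\sigma^2}\,(1+O(\eta)).
\]
These observations are consistent with our results, but they do not test them. The networks used there fall outside our assumptions, and estimating $\delta$ from samples also lowers the measured angle.

\section{Conclusion}

Stochastic simultaneous training of an orthogonal Wasserstein GAN can converge globally in a game which has no differential equilibrium. The damping comes from the retraction of high-dimensional gradient noise, and it overcomes the instability of simultaneous updates above an explicit learning rate ratio.

Three limits of the analysis should be noted. Global convergence at the sharp ratio is proved for generators whose feature means are affine or nearly affine. The converse is proved for fixed features, and it matches the upper bound only for $\vartheta\le3/4$. Finally, the error bounds are informative when $\eps$ is small at a fixed step size, so they do not cover a narrow last layer.

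\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

We first compare the algorithm with a reduced update of $(z,w,u)$, where $u=\Pi v$. We then build a Lyapunov function for the reduced update, and finally return to the algorithm.

In this appendix, $c$, $C$ and the constants in $O(\cdot)$ depend only on $(L,\sigma,h,\vartheta,\tau_0)$, while $K$ may also depend on $(\eta,\tau)$. Their values may change from line to line. Note that $q=|z|^2+|u|^2\le L^2+1$ and $\gamma\le\eta/\tau_0$.

If $\eps>\eta^2$, all the claims hold for a large $K$, because $q$ is bounded and $T=0$ forces $q_0>\varrho/L^2$. We therefore assume $\eps\le\eta^2$. We also take $\varrho\le\eta^2$, and we consider one step from a state with $\alpha^2q\le\varrho$. At such a state,
\begin{equation}\label{eq:small}
\sqrt\eps+\alpha q\le C\eta .
\end{equation}

\subsection{Reduced update rule}

Let $\bar J=\Pi J$. It satisfies Assumption \ref{as:game}(ii) and $\|\bar J\|^2\le h$. If $\eta\le1/(2L)$, then $|\bar Jz|\ge|z|/(2L)$. Define
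\[
\bar\delta=\bar J(w)z,\qquad\bar f=\langle u,\bar\delta\rangle,\qquad Y=|\bar\delta|^2-\bar f^2+|\grad_w\bar f|^2,\qquad G=|\bar J^\intercal u|^2/\tau .
\]
Since $|u|\le1$, we have $Y\ge0$. The reduced update is
\[
\hat z=z-\gamma\nabla_z\big(\bar f+\tfrac\theta2Y\big),\qquad
\hat u=\frac{(1-\eta\bar f)u+\eta\bar\delta}N,\qquad N^2=1+\eta^2(|\bar\delta|^2-\bar f^2+\sigma_t^2).
\]
Both $\hat z$ and $\hat u$ are determined by the past. Expanding $|\hat u|^2$ gives
\begin{equation}\label{eq:clock}
1-|\hat u|^2=\frac{(1-\eta\bar f)^2(1-|u|^2)+\eta^2\sigma_t^2}{N^2},
\end{equation}
so $|\hat u|\le1$. Let $\tilde z$ be the projection of $\hat z$ on $\X-x^*$.

\begin{lemma}\label{lem:compare}
We have $|z^+-\tilde z|+|u^+-\hat u|\le C(e+\sqrt\eps+\alpha q)$. Moreover, $w^+=\mathcal R_w(\eta[\grad_w\bar f+\omega'])$ with $|\E_t\omega'|\le C\eta$ and $\E_t|\omega'|^2\le C$.
\end{lemma}

\begin{proof}
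Integrate Assumption \ref{as:noise}(i) along the segment from $x^*$ to $x$. This shows that applying $\Pi$ changes each of $\delta$, $D_w\delta$, $D_x\delta$ and $D_xD_w\delta$ by $O(\sqrt\eps)$. With Assumption \ref{as:game}(iv), it follows that
\[
\delta,\qquad f,\qquad\nabla_xf,\qquad\grad_wf,\qquad\nabla_x|\grad_yf|^2
\]
differ by $O(\sqrt\eps+\alpha q)$ from $\bar\delta$, $\bar f$, $\bar J^\intercal u$, $\grad_w\bar f$ and $\nabla_zY$ respectively. Here we used $|\grad_yf|^2=|\delta|^2-f^2+|\grad_wf|^2$. The claim on $w^+$ follows from \eqref{eq:small}. The claim on $z^+$ follows because the projection is nonexpansive.

For the last layer,
\[
u^+=\frac{(1-\eta\langle v,\delta+\xi\rangle)u+\eta\Pi\delta+\eta\Pi\xi}{\sqrt{1+\eta^2(|\delta+\xi|^2-\langle v,\delta+\xi\rangle^2)}} .
\]
If $e\le1$, then $|\xi|\le L+1$, $|\xi|^2=\sigma_t^2+O(e)$ and
\[
\langle\delta,\xi\rangle=\langle\delta,\Pi\xi\rangle+\langle(I-\Pi)\delta,\xi\rangle=O(e+\sqrt\eps).
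\]
So the numerators of $u^+$ and $\hat u$ differ by $O(e+\sqrt\eps+\alpha q)$. The same holds for the denominators, which are at least $1$. If $e>1$, then $|u^+-\hat u|\le2\le2e$.
\end{proof}

\subsection{Lyapunov function}

Since $\tau_0>\tau_c$, we can fix $\kappa>0$ such that
\begin{equation}\label{eq:kappa}
(\Lambda(\vartheta)+\kappa)h/\tau_0+\kappa\le\sigma^2/2 .
\end{equation}
We regularize the logarithm by setting
\[
\nu=\eta^{3/2},\qquad S=1-(1-\nu)|u|^2\in[\nu,1],\qquad\ell=-\tfrac12\log S,\qquad Q=q/S .
\]
The Lyapunov function is
\[
V(z,w,u)=\tfrac\tau2|z|^2+\ell-\eta\bar f\,(a_0+a_1\ell),\qquad a_0=\tfrac12-\vartheta+\kappa,\quad a_1=\tfrac12+\kappa .
\]
For small $\eta$ we have $|u|^2/4\le\ell\le|u|^2/(2S)$, and the last term of $V$ is $O(\eta\log(1/\eta)\,q)$. Also, either $|u|^2\le1/2$ and $S\ge1/2$, or $|z|^2\le2L^2|u|^2$. Hence, for $z\in\X-x^*$ and $|u|\le1$,
\begin{equation}\label{eq:equiv}
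cq\le V\le C\tau Q,\qquad Q\le C\big(|\bar\delta|^2+|u|^2/S\big),\qquad\eta^2Q\le C\sqrt\eta .
\end{equation}

\begin{lemma}\label{lem:drift}
If $\eta_0$ is small enough, then $\E_tV(\tilde z,w^+,\hat u)\le V(z,w,u)-c\eta^2Q$.
\end{lemma}

\begin{proof}
Let $\Delta$ denote the increment from $(z,w,u)$ to $(\hat z,w^+,\hat u)$.

\emph{Step 1: the generator.} The function $\bar f$ is linear in $z$ and $Y$ is a quadratic form in $z$. Therefore
\[
\langle\nabla_z(\bar f+\tfrac\theta2Y),z\rangle=\bar f+\theta Y,\qquad
\nabla_z(\bar f+\tfrac\theta2Y)=\bar J^\intercal u+O(\eta\sqrt q).
\]
It follows that
\begin{equation}\label{eq:s1}
\Delta\big(\tfrac\tau2|z|^2\big)=-\eta\bar f+\eta^2\big(\tfrac12G-\vartheta Y\big)+O(\eta^3q).
\end{equation}

\emph{Step 2: the logarithm.} By \eqref{eq:clock} and the identity $(1-\nu)(1-|u|^2)=S-\nu$, the relative increment $s=\Delta S/S$ is
\begin{align*}
s&=\frac1{N^2}\Big[\Big(1-\frac\nu S\Big)\big(-2\eta\bar f+2\eta^2\bar f^2-\eta^2|\bar\delta|^2\big)+(1-\nu)\eta^2\sigma_t^2\frac{|u|^2}S\Big]\\
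&=-2\eta\bar f+\eta^2\Big(2\bar f^2-|\bar\delta|^2+\sigma_t^2\frac{|u|^2}S\Big)+O(\eta^{5/2}Q).
\end{align*}
In particular $s=-2\eta\bar f+O(\eta^2Q)$. The last bound in \eqref{eq:equiv} then gives $|s|\le C\sqrt\eta$, $s^2=4\eta^2\bar f^2+O(\eta^{5/2}Q)$ and $|s|^3=O(\eta^{5/2}Q)$. Since $\Delta\ell=-s/2+s^2/4+O(|s|^3)$,
\begin{equation}\label{eq:s2}
\Delta\ell=\eta\bar f+\frac{\eta^2}2\Big(|\bar\delta|^2-\sigma_t^2\frac{|u|^2}S\Big)+O(\eta^{5/2}Q).
\end{equation}

\emph{Step 3: the cross term.} By Assumption \ref{as:game}(ii) and Lemma \ref{lem:compare},
\[
\E_t\bar J(w^+)=\bar J(w)+\eta D\bar J(w)[\grad_w\bar f]+O(\eta^2).
\]
Also, $\hat u=u+\eta(\bar\delta-\bar fu)+O(\eta^2\sqrt q)$ and $\hat z=z-\gamma\bar J^\intercal u+O(\eta^2\sqrt q)$. Inserting these expansions in $\langle\hat u,\E_t\bar J(w^+)\hat z\rangle$ gives
\[
\E_t\Delta\bar f=\eta(Y-G)+O(\eta^2q).
\]
The increment $\Delta\ell$ is determined by the past, and $1+\ell\le1/S$. Using \eqref{eq:s2}, we obtain
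\begin{align}
\E_t\Delta\big[\bar f(a_0+a_1\ell)\big]&=(a_0+a_1\ell+a_1\Delta\ell)\,\E_t\Delta\bar f+a_1\bar f\Delta\ell\nonumber\\
&=\eta(a_0+a_1\ell)(Y-G)+\eta a_1\bar f^2+O(\eta^2Q).\label{eq:s3}
\end{align}

\emph{Step 4: the balance.} We combine \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}. The terms of order $\eta$ cancel, and
\[
\frac{\E_t\Delta V}{\eta^2}=\Big(1-\vartheta+\frac\ell2+\kappa(1+\ell)\Big)G-\frac{\sigma_t^2|u|^2}{2S}
+\frac{|\bar\delta|^2}2-\Big(\frac12+\kappa\Big)(Y+\bar f^2)-a_1\ell Y+O(\sqrt\eta\,Q).
\]
Since $S=\exp(-2\ell)$, the coefficient of $G$ is at most $(\Lambda(\vartheta)+\kappa)/S$. Moreover,
\[
0\le G\le h|u|^2/\tau_0,\qquad Y+\bar f^2\ge|\bar\delta|^2,\qquad\ell Y\ge0,\qquad\sigma_t\ge\sigma .
\]
By \eqref{eq:kappa} and \eqref{eq:equiv}, for small $\eta$,
\[
\E_t\Delta V\le-\kappa\eta^2\big(|\bar\delta|^2+|u|^2/S\big)+C\eta^{5/2}Q\le-c\eta^2Q .
\]

\emph{Step 5: the projection.} The vector $n=\hat z-\tilde z$ is an outer normal to $\X-x^*$ at $\tilde z$. This set contains $B(0,1/L)$, so $\langle n,\tilde z\rangle\ge|n|/L$ and $|\hat z|^2\ge|\tilde z|^2+2|n|/L$. For small $\eta$, therefore,
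\[
V(\hat z,w^+,\hat u)-V(\tilde z,w^+,\hat u)\ge\big(\tau_0/L-C\eta\log(1/\eta)\big)|n|\ge0 .\qedhere
\]
\end{proof}

\subsection{Convergence of the algorithm}

Let $\tilde V=V(\tilde z,w^+,\hat u)$ and $V^+=V(z^+,w^+,u^+)$. By Lemma \ref{lem:drift} and \eqref{eq:equiv}, $\E_t\tilde V\le(1-3\lambda)V$ with $\lambda=c\eta^2/\tau$.

On the convex set $(\X-x^*)\times\{|u|\le1\}$, the gradient of $V$ in $(z,u)$ has norm at most $K\sqrt q$, uniformly in $w$. With $\epsilon'=|z^+-\tilde z|+|u^+-\hat u|$, this gives
\[
V^+\le\tilde V+K\big(\tilde V^{1/2}+\epsilon'\big)\epsilon'\le(1+\lambda)\tilde V+K\epsilon'^{\,2} .
\]
By Lemma \ref{lem:compare}, $\E_tV^+\le(1-2\lambda)V+K\eps+K\alpha^2q^2$. Since $\alpha^2q^2\le C\varrho V$, a small enough $\varrho$ yields
\[
\E_tV_{t+1}\le(1-\lambda)V_t+K\eps\qquad\text{on }\{t<T\}.
\]
By induction,
\[
\E[V_t1_{t\le T}]\le(1-\lambda)^tV_0+K\eps/\lambda,\qquad\E V_{t\wedge T}\le V_0+Kt\eps .
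\]
We have $cq\le V\le Kq$, and $V_T\ge c\varrho/L^2$ when $T$ is finite. This proves (b). Under the hypothesis of (a) we have $T=\infty$, and (a) follows. \qed

\section{Proof of Theorem \ref{thm:converse}}
\label{app:converse}

Here the constants $c,C$ depend on $(L,\sigma,h,\vartheta,\eta,\tau,c_0)$.

\paragraph{An expanding mode}
For the matrix \eqref{eq:M}, the hypothesis on $\tau$ gives $\det M\ge(1+\eta^2\sigma^2/2)/N_0>1$. Its characteristic polynomial
\[
(\lambda-1+\gamma\theta h)(\lambda-1/N_0)+\gamma\eta h/N_0
\]
is positive at $\lambda=\pm1$, because $\gamma\theta h\le2$. If the roots are real, then either both or neither lie in $[-1,1]$, and the first case contradicts $\det M>1$. If they are not real, their squared modulus is $\det M$. So both roots have modulus greater than $1$, and we can equip $\R^2$ with an inner product such that $|MZ|\ge(1+c)|Z|$ for all $Z$.

Write $Ja=\sqrt h\,\mathbf e$ with $|a|=1$, and set $Z=(p,m)=(\langle\mathbf e,\delta\rangle,\langle\mathbf e,v\rangle)$. Before the projection on $\X$, one step sends $Z$ to $\hat Z=(\hat p,\hat m)$, where
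\[
\hat p=p-\gamma h\big(m+\theta(p-fm)\big)-\gamma\sqrt h\langle a,\zeta\rangle,\qquad
\hat m=\frac{(1-\eta\langle v,\delta+\xi\rangle)m+\eta p+\eta\langle\mathbf e,\xi\rangle}{\sqrt{1+\eta^2|P_v(\delta+\xi)|^2}} .
\]
The denominator differs from $N_0$ by at most $\eta(|\delta|+e)$. Hence $\hat Z=MZ+n+n'$, with
\[
n=\big(-\gamma\sqrt h\langle a,\zeta\rangle,\ \eta\langle\mathbf e,\xi\rangle/N_0\big),\qquad
|n'|\le C\big(|z|+\min(e,1)\big)(|Z|+e).
\]
For $e>1$, the bound on $n'$ follows from $|\hat m|\le1$ and the boundedness of $Z$. We have $\E_tn=0$ and $\E_t|n|^2\ge c\eps$.

Suppose now that $|z|<r_0\le1/L$, and put $\rho=r_0+\sqrt\eps$. Then
\begin{equation}\label{eq:rem}
|n+n'|\le C(r_0|Z|+e),\qquad(\E_t|n'|^2)^{1/2}\le C\rho\,(|Z|+\sqrt\eps).
\end{equation}

\paragraph{Logarithmic drift}
Let $F(Z)=\log(|Z|^2+A\eps)$, where $A\ge1$ is chosen below. Put
\[
B=|MZ|^2+A\eps,\qquad\pi=\frac{|MZ|^2}B,\qquad s=\frac{2\langle MZ,n+n'\rangle+|n+n'|^2}B .
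\]
Then $\eps/B=(1-\pi)/A$, $F(MZ)-F(Z)\ge c\pi$ and $F(\hat Z)-F(MZ)=\log(1+s)$. We claim that for small $r_0$,
\begin{equation}\label{eq:log}
\log(1+s)\ge s-s^2-Ce^4/(A\eps)^2 .
\end{equation}
If $e\le c\sqrt B$ with $c$ small, then \eqref{eq:rem} gives $|n+n'|\le\sqrt B/5$. So $|s|\le1/2$ and \eqref{eq:log} holds. Otherwise,
\[
1\le\frac B{A\eps}\le\frac{B^2}{(A\eps)^2}\le\frac{Ce^4}{(A\eps)^2},
\]
and \eqref{eq:log} follows from $\log(1+s)\ge-\log(B/(A\eps))$ and $s-s^2\le1/4$.

By \eqref{eq:rem} and $|n+n'|^2\ge\frac12|n|^2-|n'|^2$,
\[
\E_ts\ge c(1-\pi)/A-C\rho,\qquad\E_ts^2\le C(\rho+\pi/A+1/A^2).
\]
Consequently,
\[
\E_tF(\hat Z)-F(Z)\ge c\pi+c(1-\pi)/A-C(\rho+\pi/A+1/A^2).
\]
We choose $A$ large, and then $r_0$ and $\eps_0\le1/A$ small. The right side is then at least a constant $c_1>0$ for all $\pi\in[0,1]$.

\paragraph{Exit time}
Let $T=\inf\{t:|z_t|\ge r_0\}$. A step at which the projection is active ends on $\partial\X$, where $|z|\ge1/L\ge r_0$. So the projection is inactive before the step which ends at time $T$. Let $\hat Z_0=Z_0$, and let $\hat Z_t$ be the value before projection at time $t\ge1$. We have
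\[
F(Z_0)\ge\log\eps,\qquad F(\hat Z_{t\wedge T})\le C+C\sum_{j<t\wedge T}e_j^2 .
\]
Summing the drift up to $t\wedge T$ gives $(c_1-C\eps)\,\E(t\wedge T)\le C+\log(1/\eps)$. Hence $\E T\le C\log(1/\eps)$ for small $\eps_0$.

This bound holds from every state, conditionally on the past. So $|z_t|\ge r_0$ infinitely often, almost surely. By Markov's inequality, every window of $\lceil2C\log(1/\eps)\rceil+1$ consecutive times contains such a time with probability at least $1/2$. The sum of $\E|z_j|^2$ over the window is therefore at least $r_0^2/2$. This proves the theorem. \qed

\paragraph{The noiseless case}
Let $\xi=0$, $\zeta=0$ and $\theta=0$. Then $N_0=1$, and $M$ is expanding for all $\tau$ and $\eta$. The same holds with any squared singular value of $J$ in place of $h$. If $x_t\to x^*$, the projection is eventually inactive and each mode satisfies $Z_{t+1}=MZ_t+o(|Z_t|)$. Since $Z_t$ is bounded, it must vanish for all large $t$. Thus $x_t=x^*$ for all large $t$.

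\section{Proof of Theorem \ref{thm:general}}
\label{app:general}

Here the constants $c,K$ depend on $(L,\eta)$.

\paragraph{Contraction of the last layer}
Fix $x$, and consider the update
\[
\hat v=\frac{(1-\eta f)v+\eta\delta}N,\qquad N^2=1+\eta^2(|\delta|^2-f^2+\sigma^2).
\]
Write $f=m|\delta|$ with $m\in[-1,1]$, taking $m=0$ if $\delta=0$. Then $\langle\hat v,\delta\rangle=\Phi(m)|\delta|$, where
\[
\Phi(m)=\frac{m+\eta|\delta|(1-m^2)}N,\qquad
\Phi(m)-m=\frac\eta N(1-m^2)\big(|\delta|-H(m)\big)\quad\text{for }|m|<1 .
\]
The function $H$ of \eqref{eq:angle} is odd, has a positive derivative on $[0,1)$, and tends to $\infty$ at $1$. Also, $\Phi(-1)>-1$ and $\Phi(1)<1$. So $m_*$ exists, is the only fixed point of $\Phi$, and is a smooth function of $(|\delta|,\sigma)$. Moreover, $\Phi'(m_*)<1$, and $\Phi(m)-m$ has the sign of $m_*-m$.

For $\eta\le\eta_0(L)$ we have $\Phi'>0$. The slope $(\Phi(m)-m_*)/(m-m_*)$ thus extends to a continuous function with values in $(0,1)$ on the compact set of triples $(m,|\delta|,\sigma)$. It is therefore at most $1-c$. With $f_*=m_*|\delta|$,
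\[
|\langle\hat v,\delta\rangle-f_*|\le(1-c)|f-f_*| .
\]

Next let $g=D\delta^\intercal v=\grad_xf$ and $p=D\delta^\intercal\delta=\grad U$. Then $D\delta^\intercal\hat v=A(f)g+B(f)p$, where $A=(1-\eta f)/N$ and $B=\eta/N$ are Lipschitz in $f$. As $f_*\ge0$, we have $0<A(f_*)\le1-c$. Set $\beta=B(f_*)/(1-A(f_*))\in[c,K]$. Then
\[
|D\delta^\intercal\hat v-\beta p|\le(1-c)|g-\beta p|+K|f-f_*| .
\]
For a large constant $K_1$, the residual $R(x,v)=|g-\beta p|+K_1|f-f_*|$ therefore satisfies $R(x,\hat v)\le(1-c)R(x,v)$.

\paragraph{Two-timescale estimate}
Replacing $\hat v$ by the true update $v^+$ changes $\langle\hat v,\delta\rangle$ and $D\delta^\intercal\hat v$ by at most $Ke$. As in Lemma \ref{lem:compare}, this follows from the explicit formulas if $e\le1$, and from boundedness if $e>1$. The function $R$ is $K$-Lipschitz in $x$, and
\[
\mathrm{dist}(x^+,x)\le\gamma|g+\zeta|\le K\gamma(|p|+R+e).
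\]
Also, $\|\mathrm{Hess}\,U\|\le2L^2$ and $\langle p,g+\zeta\rangle\ge\beta|p|^2-|p|(R+e)$. For small $\gamma$, Young's inequality gives
\[
\E_tR_{t+1}^2\le(1-c)R_t^2+K(\gamma^2|p_t|^2+\eps),\qquad
\E_tU_{t+1}\le U_t-c\gamma|p_t|^2+K\gamma(R_t^2+\eps).
\]
Choose $K_2$ large, and then $\tau_1$ large so that $\gamma=\eta/\tau$ is small. The bounded nonnegative function $W=U+K_2\gamma R^2$ then satisfies
\[
\E_tW_{t+1}\le W_t-c\gamma(|p_t|^2+R_t^2)+K\gamma\eps .
\]
Summing over the iterations proves the theorem. \qed

\section{Proof of Proposition \ref{prop:batch}}
\label{app:batch}

Let $\|\cdot\|_4$ be the conditional $L^4$ norm. We use Burkholder's inequality in the form $\|\sum_id_i\|_4\le C(\sum_i\|d_i\|_4^2)^{1/2}$, which holds with a universal constant for martingale differences $d_i$ in a Hilbert space.

For a unit vector $a$ determined by the past, it gives $\|\langle a,\xi\rangle\|_4\le C/\sqrt b$. Take $a=v$, and then sum the squares over an orthonormal basis of the range of $\Pi$. This yields
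\[
\|\langle v,\xi\rangle\|_4^2+\|\Pi\xi\|_4^2\le C(1+\operatorname{rank}\Pi)/b .
\]
For the length of $\xi$, write
\[
b^2(|\xi|^2-\sigma_t^2)=\sum_{i\le b}\Big[|\xi_i|^2-\tr\Sigma+2\langle\xi_i,\xi_1+\dots+\xi_{i-1}\rangle\Big].
\]
Since $|\xi_i|^2\le Lb$, we have $\|\xi_1+\dots+\xi_{i-1}\|_4\le Cb$. The brackets are martingale differences, and the directional moment bound shows that each has $L^4$ norm at most $Cb$. Hence $\||\xi|^2-\sigma_t^2\|_4\le C/\sqrt b$. Finally, $||\xi|-\sigma_t|\le||\xi|^2-\sigma_t^2|/\sigma$ and $\|\zeta\|_4\le C/\sqrt b$. Adding the four terms of $e$ completes the proof. \qed

\end{document}
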